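\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,fullpage,times}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\bx}{\bar{\mathbf{x}}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\oo}{\mathbf{o}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\hh}{\mathbf{h}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\risk}{\mathcal{L}}
\newcommand{\exc}{\mathcal{E}}
\newcommand{\poly}{\mathrm{poly}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}

\title{Polynomial-Time Classification with Low Rank\\ and Data Missing Not at Random}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study linear prediction when the clean examples lie in an unknown subspace of $\reals^d$ and each example reveals an arbitrary, possibly small, set of attributes. Hazan, Livni and Mansour showed how to compete with the best predictor of the full data in quasi-polynomial time. We give a polynomial-time algorithm for well-specified linear and logistic models, and an approximation scheme for arbitrary labels. It applies at every rank, provided that the missing pattern distorts second moments by a bounded factor $\Gamma$ and the observed blocks have bounded condition number $\kappa$. The exponent of the running time is $O(\sqrt{\min\{\kappa,\Gamma\}}\,\log(\kappa\Gamma))$. This is optimal for statistical query algorithms whenever $\kappa$ and $\Gamma$ are polynomially separated, and always optimal up to a logarithmic factor.
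\end{abstract}

\section{Introduction}

The attributes that are absent from a record usually say something about the record. Patients who are sent for a test differ from those who are not, and viewers who rate a film differ from those who skip it. Also, almost every record has its own set of observed attributes, so we cannot fit a separate predictor to each pattern.

Hazan, Livni and Mansour \cite{HLM} observed that low rank makes prediction possible nonetheless. If the clean vector $\xx$ lies in a subspace on which the observed attributes $\oo$ determine it, then $\ww\cdot\xx$ is a function of what the learner sees. They learn this function without completing the data. Their bound on the running time is $d^{O(\lambda^{-1}\log(1/\lambda\epsilon))}$, where $\epsilon$ is the accuracy and $\lambda$ is the least singular value of the observation map on the subspace. It is superpolynomial even for constant $\lambda$, and exponential in $1/\lambda$.

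This paper asks when the same task takes polynomial time. We use two parameters. The first, $\kappa$, bounds the condition number of the covariance of the observed attributes. For data that is isotropic on its subspace, $\kappa\le\lambda^{-2}$. The second, $\Gamma$, bounds the factor by which conditioning on the pattern changes that covariance. Data missing completely at random has $\Gamma=1$, while \cite{HLM} allow $\Gamma=\infty$.

{\bf Our main result is an algorithm that predicts as well as a well-specified model of the full data, and runs in polynomial time for all fixed $\kappa$ and $\Gamma$.} The rank is unrestricted, most entries may be missing, and the mechanism that hides them is unknown and has no parametric form. The exponent is of order
\[
\sqrt{\min\{\kappa,\Gamma\}}\cdot\log\max\{\kappa,\Gamma\},
\]
and we prove a nearly matching lower bound. Thus poor conditioning and informative patterns play symmetric roles: either one alone costs only its logarithm. In the fully agnostic setting of \cite{HLM}, the method replaces the exponent $\lambda^{-1}\log(1/\lambda\epsilon)$ by $\sqrt\Gamma\log(1/\lambda\epsilon)$.

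There are two ideas in the algorithm. We maintain a weight vector $\va(\oo)$ as a function of the pattern. However complicated this function is, its residual in the normal equations is linear in $\va(\oo)$, with coefficients that do not depend on the pattern. So a polynomial of fixed degree in the current weights removes a fixed fraction of the error, and the degree need not grow with the accuracy. To handle large $\kappa$ we also learn a preconditioner as a function of the pattern. We never show that it is close to the true covariance. It only has to look correct to the low degree polynomials that use it, and that can be tested and enforced.

\paragraph{Previous work.}
The model, and the idea of approximating a pattern-dependent inverse by a polynomial, come from \cite{HLM}. The NeuMiss networks of Le Morvan et al.\ \cite{neumiss} unroll such a series into layers that multiply by the mask. Our hypotheses have a similar shape, and our concern is to train them provably. When data is missing completely at random one can estimate the covariance entry by entry \cite{LW}. For general mechanisms, regression pattern by pattern has rates that are exponential in $d$ in the worst case \cite{ayme}. Kou, Wang and Meka \cite{KWM} study independent erasures that affect only the training data.

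Bounding the influence of values on selection by a factor $\Gamma$ follows sensitivity analysis \cite{rosenbaum}. The computational side of related contamination models has been studied recently \cite{VPHK,partial}. Those models perturb a mechanism that is independent of the values, and do not use a hidden subspace. Completion under deterministic or value-dependent sampling \cite{liu,BC} needs conditions that make the missing entries identifiable. Ours do not imply this, as the example of two populations with disjoint attributes in \cite{HLM} shows.

The algorithm combines functional gradient boosting \cite{friedman} with the test-and-correct loop of \cite{TTV,HKRR}. Our tests are a form of moment and low-degree multicalibration \cite{jung,GKSZ}. The link between moments and polynomial iterations is classical \cite{GM}. The lower bound uses parity constraints on a graph, in the manner of Tseitin, and the Fourier method of \cite{BFJKMR}.

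\paragraph{Is it enough to estimate the covariance?}
It is not, for any $\Gamma>1$. Let $\xx=(z_1,z_2,z_2)$ and $y=z_1+z_2$, and let the patterns $\{1,2\}$ and $\{1,3\}$ be equally likely. On both, $z_1$ and $z_2$ are centered with unit variance. Their correlation is $c>0$ on the first and $-c$ on the second, so $\Gamma=\frac{1+c}{1-c}$. If each moment is estimated from the examples that reveal it, the normal equations for the first pattern are
\[
\begin{pmatrix}1&c\\c&1\end{pmatrix}\va=\begin{pmatrix}1\\1+c\end{pmatrix}.
\]
The correct weights $(1,1)$ do not solve them, and more data does not help. Here we could treat the two patterns separately. The difficulty is to remove such a bias when no pattern is ever seen twice.

\section{Problem Setup and Main Result}

Triplets $(\xx,\oo,y)$ are drawn independently from a distribution $D$, with $\xx\in\reals^d$ and $\oo\subseteq[d]$. Let $P_\oo$ be the diagonal projection onto the attributes in $\oo$. The learner sees $\oo$, $\bx=P_\oo\xx$ and $y$, and returns a function $f$ of $(\bx,\oo)$. For a loss $\ell$ we write
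\[
\risk(f)=\E\,\ell(f(\bx,\oo),y),\qquad \risk(\ww)=\E\,\ell(\ww\cdot\xx,y),\qquad \risk^*=\inf_g\E\,\ell(g(\xx,\oo),y).
\]
So $\risk^*$ is the Bayes risk with full data. A loss is \emph{$H$-conditioned} if it is nonnegative and $1/H\le\ell''\le1$, with derivatives taken in the prediction. The squared loss $\frac12(p-y)^2$ has $H=1$. The logistic loss on a bounded interval, continued quadratically outside it, has constant $H$.

The assumptions are defined in Section \ref{sec:assume}. They involve a bound $X$ on the scale of the data. They also restrict the comparison to \emph{admissible} $\ww$, for which the observed attributes determine $\ww\cdot\xx$. Under the low rank assumption of \cite{HLM} this holds for every $\ww$. Algorithms are given the numerical parameters and nothing else about $D$. We count real arithmetic operations, and allow eigendecompositions of $d\times d$ matrices at polynomial cost.

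\subsection{Main Result}

\begin{theorem}[Main Result]\label{thm:main}
Let $D$ be $\Gamma$-stable and $\kappa$-conditioned with $\kappa,\Gamma\ge2$. Let $\ell$ be $H$-conditioned with $\ell(0,y)\le X^2$. For $\mu,\epsilon,\delta\in(0,1]$ put
\[
\rho=\frac{\mu}{16\kappa\sqrt{\Gamma H}},\qquad
\gamma=\Big\lceil\sqrt{\min\{\kappa,\Gamma\}}\,\ln(2/\rho)\Big\rceil .
\]
Algorithm \ref{alg} uses time and sample size $(d/\rho)^{O(\gamma)}\poly(X,1/\epsilon,\log(1/\delta))$. With probability $1-\delta$ its output satisfies, for every admissible $\ww$,
\[
\risk(f)\le\risk(\ww)+\mu\,\big(\risk(\ww)-\risk^*\big)+\epsilon .
\]
\end{theorem}

Suppose that the labels follow a linear model $\E[y\mid\xx,\oo]=\ww\cdot\xx$, or a logistic model with bounded log-odds $\ww\cdot\xx$, for an admissible $\ww$. Then $\risk(\ww)=\risk^*$. Taking $\mu=1$, we reach the Bayes risk of the full data up to $\epsilon$ in polynomial time. For arbitrary labels we lose any chosen fraction $\mu$ of the misspecification error.

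The next result needs no bound on $\kappa$ and no assumption on the labels. Its guarantee is the one in \cite{HLM}.

\begin{theorem}\label{thm:lip}
Let $D$ be $\Gamma$-stable and $\lambda$-regular, with $\Gamma\ge2$ and $\lambda\le1$. Let $\ell$ be convex and $L$-Lipschitz, and let $0<\epsilon\le L$. There is an algorithm that, with probability $1-\delta$, returns $f$ with $\risk(f)\le\min_{\|\ww\|\le1}\risk(\ww)+\epsilon$. Its time and sample size are
\[
\Big(\frac{2dL}{\lambda\epsilon}\Big)^{O\left(\sqrt\Gamma\,\log\frac{2L}{\lambda\epsilon}\right)}\poly(X,\log(1/\delta)).
\]
\end{theorem}

For constant $\Gamma$ and $\lambda=1/\poly(d)$ this is quasi-polynomial, where the earlier bound is exponential.

A statistical query algorithm \cite{kearns} accesses the data only through expectations of $[-1,1]$-valued functions of $(\bx,\oo,y)$, each answered up to an additive tolerance. Algorithm \ref{alg} is of this kind.

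\begin{theorem}\label{thm:lower}
There are constants $c,m_0>0$ with the following property. For all $\kappa,\Gamma\ge m_0$ there is $\epsilon>0$ such that the following holds for all large $d$. Consider the squared loss and all $\Gamma$-stable, $\kappa$-conditioned distributions with $X=d$ and $y=\ww\cdot\xx$ for an admissible $\ww$. A statistical query algorithm that achieves $\risk(f)\le\epsilon$ with probability $1/2$ on each of them needs more than $d^{\gamma_0}$ queries or tolerance below $d^{-\gamma_0}$, where
\[
\gamma_0=c\,\sqrt{\min\{\kappa,\Gamma\}}\;\big(1+|\ln(\kappa/\Gamma)|\big).
\]
\end{theorem}

The exponents in Theorems \ref{thm:main} and \ref{thm:lower} agree up to a constant factor if the larger parameter is at least, say, the $1.1$-th power of the smaller. In all cases they agree up to a factor $O(\log\min\{\kappa,\Gamma\})$.

\subsection{Joint learning of weights and second moments}

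The state of the algorithm is a pair of functions of the pattern. The weight vector $\va(\oo)$ is supported on $\oo$ and has norm at most $R$. The matrix $M(\oo)$ models $\E[\bx\bx^\top\mid\oo]$, and lies in the convex set
\[
\mathcal M_\oo=\{M:\ M=P_\oo MP_\oo,\ 0\preceq M\preceq I\}.
\]
Put $K(\oo)=\rho\,(M(\oo)+\rho I)^{-1}P_\oo$. Let $\Phi$ be the set of monomials that have degree at most $2\gamma+2$ in the entries of $K(\oo)$ and $P_\oo$, and degree at most $2$ in the entries of $\va(\oo)/R$. There are $(2d)^{O(\gamma)}$ of them. Each is a function of $\oo$ with values in $[-1,1]$, and it changes when the state does. Set
\[
W=(30d^2/\rho)^{\gamma+2}R,\qquad \tau=\frac{\rho\,\epsilon_0^2}{4\Gamma W^2}.
\]

\begin{algorithm}[h]
\caption{Calibrated boosting over missing patterns}\label{alg}
\begin{algorithmic}[1]
\STATE Input: $\rho,\epsilon_0\in(0,1]$, degree $\gamma\ge1$, radius $R\ge X$. Start with $\va\equiv0$ and $M\equiv0$.
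\LOOP
\STATE From a fresh sample estimate, to within $\tau/4$, for all $\phi\in\Phi$ and $i,j\in[d]$:
\begin{align*}
\text{moment test:}\quad&\E\big[\phi(\oo)\,(\bx_i\bx_j-M_{ij}(\oo))\big],\\
\text{gradient test:}\quad&\E\big[\phi(\oo)\,\big(\ell'(\va(\oo)\cdot\bx,y)\,\bx_i+2X^2R^{-2}\va_i(\oo)\big)\big].
\end{align*}
\STATE If all estimates are at most $3\tau/4$ in absolute value, return $f(\bx,\oo)=\va(\oo)\cdot\bx$. Otherwise pick a larger one and let $s$ be its sign.
\STATE For a moment test, replace $M(\oo)$ by the Frobenius projection of $M(\oo)+s\frac\tau2\phi(\oo)\,\ee_i\ee_j^\top$ onto $\mathcal M_\oo$.
\STATE For a gradient test, replace $\va(\oo)$ by $\va(\oo)-s\frac{\tau}{6X^2}\phi(\oo)P_\oo\ee_i$, or by $0$ if this vector has norm above $R$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

The state is stored as the list of updates made so far, and is evaluated on a pattern by replaying the list. The projection symmetrizes the matrix, restricts it to $\oo$ and clips its eigenvalues. Evaluation therefore costs $\poly(d,\gamma)$ per update.

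\section{Preliminaries and Notations}

\subsection{Notations}
Statements about patterns refer to those of positive probability. We write $\Sigma_\oo=P_\oo\Sigma P_\oo$ and $C(\oo)=\E[\bx\bx^\top\mid\oo]$. A \emph{field} $\uu$ assigns to each pattern a vector $\uu(\oo)$ supported on $\oo$, and defines the predictor $f_\uu=\uu(\oo)\cdot\bx$. We let $\|\uu\|^2=\E\|\uu(\oo)\|^2$ and $\|\uu\|_\Sigma^2=\E[\uu^\top\Sigma_\oo\uu]$. Norms of predictors are in $L_2(D)$. We regard
\[
A=\Sigma_\oo+\rho P_\oo,\qquad \hat A=M(\oo)+\rho P_\oo
\]
as invertible operators on the vectors supported on $\oo$, so that $\hat A^{-1}=K/\rho$. We put $\|\uu\|_A^2=\E[\uu^\top A\uu]=\|\uu\|_\Sigma^2+\rho\|\uu\|^2$.

\subsection{Model Assumptions}\label{sec:assume}
Throughout, $X\ge1$ and $\|\bx\|\le X$ almost surely.

\begin{definition}[$\Gamma$-stability]
$D$ is $\Gamma$-stable if there is a positive semidefinite $\Sigma$, with image $E$, such that $\xx\in E$ almost surely and, for every pattern,
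\[
\Gamma^{-1}\Sigma_\oo\preceq C(\oo)\preceq\Sigma_\oo\preceq I .
\]
It is also \emph{$\kappa$-conditioned} if every nonzero eigenvalue of every $\Sigma_\oo$ is at least $1/\kappa$. It is \emph{$\lambda$-regular} if $\|P_\oo\mathbf v\|\ge\lambda\|\mathbf v\|$ for every pattern and every $\mathbf v\in E$.
\end{definition}

The bound $\Sigma_\oo\preceq I$ only fixes the units. If $\Pr[\oo\mid\xx]\le\Gamma_0\Pr[\oo\mid\xx']$ for all $\oo,\xx,\xx'$, then $D$ is $\Gamma_0^2$-stable after scaling, with $\Sigma=\Gamma_0\E[\xx\xx^\top]$. Stability is weaker than this, since it concerns only second moments. The parameter $\kappa$ is a ratio, so it can be constant when the fraction of observed attributes tends to zero.

\begin{definition}[Admissible predictors]
A vector $\ww$ is admissible if $\ww^\top\Sigma\ww\le X^2$ and there is a field $\va^*$ with $\Sigma\va^*(\oo)=\Sigma\ww$ for every pattern.
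\end{definition}

In this case $\ww\cdot\xx=f_{\va^*}$ almost surely, and $\|\va^*\|_\Sigma^2=\ww^\top\Sigma\ww$. Under $\lambda$-regularity every $\ww$ has such a field: $\va^*(\oo)=(P_EP_\oo)^\dagger P_E\ww$, of norm at most $\|\ww\|/\lambda$. Here $P_E$ is the orthogonal projection onto $E$. Finally, stability gives for every field
\begin{equation}\label{eq:equiv}
\Gamma^{-1/2}\|\uu\|_\Sigma\le\|f_\uu\|\le\|\uu\|_\Sigma .
\end{equation}

\section{Learning under $\Gamma$-stability}

We first describe the corrections that the algorithm is able to detect.

\begin{definition}[Short fields]
The \emph{weight} of a vector of polynomials is the sum of the absolute values of all their coefficients. Given a state $(\va,M)$, a field is \emph{short} if it equals $P_\oo$ times a vector of polynomials of weight at most $W$, with degree at most $\gamma+1$ in the entries of $K$ and $P_\oo$ and degree at most $1$ in the entries of $\va/R$.
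\end{definition}

Let $F(\va)=\risk(f_\va)+X^2R^{-2}\|\va\|^2$.

\begin{lemma}\label{lem:stop}
Let $D$ be $\Gamma$-stable and let $\ell$ be as in Theorem \ref{thm:main}. With probability $1-\delta$, Algorithm \ref{alg} halts in time $(2d)^{O(\gamma)}\poly(R,1/\tau,\log(1/\delta))$ in a state such that $F(\va)\le X^2$ and every short field $\uu$ satisfies
\begin{align}
\big|\E[\uu^\top(C-M)\uu]\big|&\le W^2\tau,\label{eq:cal}\\
F(\va)&\le F(\va+\uu)+W\tau.\label{eq:opt}
\end{align}
If the gradient tests are omitted, then no labels are used, $\va\equiv0$, and \eqref{eq:cal} still holds.
\end{lemma}

\subsection{Approximating the error by a short field}

Fix a state and an admissible $\ww$. Let $\hh=\va^*-\va$ be the error, and let $\rr=\Sigma_\oo\hh$. The field $\va^*$ is a complicated function of the pattern, but it disappears from $\rr$:
\begin{equation}\label{eq:res}
\rr(\oo)=P_\oo\big(\Sigma\ww-\Sigma\,\va(\oo)\big).
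\end{equation}

\begin{lemma}\label{lem:short}
Let $p$ be a polynomial of degree at most $\gamma$ and weight at most $15^\gamma$. Then $p(\hat A^{-1}A)\hat A^{-1}\rr$ is short. If $1\le\kappa\le1/\rho$, so is $\kappa\,p(\kappa\Sigma_\oo)\rr$.
\end{lemma}

The next lemma is the central step. It inverts $A$, whose condition number can be of order $1/\rho$, with degree only logarithmic in $1/\rho$.

\begin{lemma}\label{lem:inverse}
Suppose that $\Gamma\ge2$, $\gamma\ge\sqrt\Gamma\ln(2/\rho)$, and \eqref{eq:cal} holds for all short fields. Then some short field $\uu$ has
\[
\|A^{-1}\rr-\uu\|_A\le\rho\|\hh\|_\Sigma+\epsilon_0 .
\]
\end{lemma}

\begin{corollary}\label{cor:contract}
Let $D$ also be $\kappa$-conditioned, with $\Gamma\ge2$ and $2\le\kappa\le1/\rho$. Suppose that $\gamma\ge\sqrt{\min\{\kappa,\Gamma\}}\ln(2/\rho)$ and \eqref{eq:cal} holds for all short fields. Then some short field $\uu$ has
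\[
\|\hh-\uu\|_\Sigma\le2\rho\kappa\|\hh\|_\Sigma+\epsilon_0,\qquad \|\uu\|\le(2\|\hh\|_\Sigma+1)/\sqrt\rho .
\]
\end{corollary}

A short correction can thus remove almost all of the error, while by \eqref{eq:opt} no short correction helps. Theorem \ref{thm:main} follows by comparing these two facts.

\subsection{Hard distributions}

The lower bound uses a reference covariance that is local on one graph, and a true covariance that involves only distant pairs of vertices.

\begin{definition}[Gadgets]
Let $G,G'$ be connected graphs on $\{0,\dots,N\}$. Choose positive numbers $v_i$ for the vertices and $c_e$ for the edges of $G$. Let $Z$ have a column $c_e(\ee_i/v_i-\ee_j/v_j)$ for each edge $e=\{i<j\}$ of $G$. Define $Z'$ from $G'$ in the same way, with $1$ in place of $c_e$. Let $S,S'$ be $ZZ^\top$ and $Z'Z'^\top$ with row and column $0$ deleted. This is a $(\kappa,\Gamma,g)$-gadget if:
\begin{enumerate}
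\item $S$ has condition number at most $\kappa$;
\item the ratio $\mathbf t^\top S'\mathbf t/\mathbf t^\top S\mathbf t$ varies by a factor of at most $\Gamma$ over $\mathbf t\ne0$;
\item $G$ has no cycle shorter than $g$, and the ends of each edge of $G'$ are at distance at least $g$ in $G$.
\end{enumerate}
\end{definition}

By connectivity, both $Z$ and $Z'$ have image $v^\perp$, and $S,S'$ are positive definite.

\begin{lemma}\label{lem:sq}
If there is a $(\kappa,\Gamma,g)$-gadget with $g\ge2$, then the conclusion of Theorem \ref{thm:lower} holds with $\gamma_0=g/8$.
\end{lemma}

\begin{lemma}\label{lem:gadget}
For all sufficiently large $\kappa$ and $\Gamma$ there is a $(\kappa,\Gamma,g)$-gadget with $g=\Omega\big(\sqrt{\min\{\kappa,\Gamma\}}\,(1+|\ln(\kappa/\Gamma)|)\big)$.
\end{lemma}

\section{Discussion and future work}

With bounded conditioning, a bounded dependence of the pattern on the values affects the degree of the polynomial running time, and leaves no bias in the predictions. Stability is a real restriction, however. If many attributes are each hidden according to their own value, the pattern can nearly determine $\xx$, and then $\Gamma$ is large.

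Three questions remain. Our bounds differ by a logarithm when $\kappa$ and $\Gamma$ are comparable. The lower bound is for statistical queries, and we do not prove hardness for general algorithms. Finally, the hard distributions for $\Gamma\ge\kappa$ are built on a path, and the observed attributes determine all of $\xx$. Those for $\kappa\gg\Gamma$ are built on expanders, and the observed attributes determine the label but not all of $\xx$. We do not know whether $\lambda$-regularity allows time $\poly(d,1/\lambda,1/\epsilon)$ for constant $\Gamma$ and well-specified labels.

\begin{thebibliography}{99}\small
\bibitem{ayme} A. Ayme, C. Boyer, A. Dieuleveut, E. Scornet. Near-optimal rate of consistency for linear models with missing values. ICML 2022.
\bibitem{BC} S. Bhattacharya, S. Chatterjee. Matrix completion with data-dependent missingness probabilities. arXiv:2106.02290.
\bibitem{BFJKMR} A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. STOC 1994.
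\bibitem{friedman} J. Friedman. Greedy function approximation: a gradient boosting machine. Annals of Statistics, 2001.
\bibitem{GM} G. Golub, G. Meurant. \emph{Matrices, Moments and Quadrature with Applications}. Princeton, 2010.
\bibitem{GKSZ} P. Gopalan, M. Kim, M. Singhal, S. Zhao. Low-degree multicalibration. COLT 2022.
\bibitem{oco} E. Hazan. Introduction to online convex optimization. Foundations and Trends in Optimization, 2016.
\bibitem{HLM} E. Hazan, R. Livni, Y. Mansour. Classification with low rank and missing data. ICML 2015. arXiv:1501.03273.
\bibitem{HKRR} U. H\'ebert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. ICML 2018.
\bibitem{jung} C. Jung, C. Lee, M. Pai, A. Roth, R. Vohra. Moment multicalibration for uncertainty estimation. COLT 2021.
\bibitem{kearns} M. Kearns. Efficient noise-tolerant learning from statistical queries. Journal of the ACM, 1998.
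\bibitem{KWM} Y. Kou, Y. Wang, R. Meka. Learning with erasures. arXiv:2612.39885.
\bibitem{neumiss} M. Le Morvan, J. Josse, T. Moreau, E. Scornet, G. Varoquaux. NeuMiss networks: differentiable programming for supervised learning with missing values. NeurIPS 2020.
\bibitem{liu} G. Liu, Q. Liu, X.-T. Yuan, M. Wang. Matrix completion with deterministic sampling: theories and methods. arXiv:1805.02313.
\bibitem{LW} P.-L. Loh, M. Wainwright. High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. Annals of Statistics, 2012.
\bibitem{LPS} A. Lubotzky, R. Phillips, P. Sarnak. Ramanujan graphs. Combinatorica, 1988.
\bibitem{rosenbaum} P. Rosenbaum. \emph{Observational Studies}. Second edition, Springer, 2002.
\bibitem{partial} Statistical obstructions and algorithms in learning with partial missingness. arXiv:2612.36050.
\bibitem{TTV} L. Trevisan, M. Tulsiani, S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. CCC 2009.
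\bibitem{VPHK} K. Verchand, A. Pensia, S. Haque, R. Kuditipudi. High-dimensional estimation with missing data: statistical and computational limits. arXiv:2603.16712.
\end{thebibliography}

\appendix
\section{Proofs of theorems and lemmas from main text}

\subsection{Technical Claims}

\begin{claim}\label{cl:cheb}
Let $m\ge2$ and $\gamma\ge\sqrt m\ln(2/\rho)$. There are $0<\zeta\le\rho^2/2$ and polynomials $p,p_+,p_-$, of degree at most $\gamma$ and weight at most $15^\gamma$, such that
\[
\zeta^2-(1-tp(t))^2=(t-1)\,p_+(t)^2+(m-t)\,p_-(t)^2\qquad\text{for all real }t.
\]
In particular $|1-tp(t)|\le\zeta$ on $[1,m]$.
\end{claim}
\begin{proof}
Let $T_n,U_n$ be the Chebyshev polynomials and let $z=\frac{m+1-2t}{m-1}$. Put
\[
\zeta=1/T_\gamma\big(\tfrac{m+1}{m-1}\big)\le2\Big(\frac{\sqrt m-1}{\sqrt m+1}\Big)^\gamma\le2e^{-2\gamma/\sqrt m}\le\rho^2/2 .
\]
Define $p$ by $1-tp(t)=\zeta T_\gamma(z)$, and let $p_\pm=\zeta(1\pm z)U_{\gamma-1}(z)/\sqrt{m-1}$. The identity follows from $1-T_\gamma^2=(1-z^2)U_{\gamma-1}^2$ and
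\[
1-z^2=\frac{t-1}{m-1}(1+z)^2+\frac{m-t}{m-1}(1-z)^2 .
\]
The weight bounds hold because $T_n$ and $U_n$ have weight at most $3^n$, and $z$ has weight at most $5$ as a polynomial in $t$.
\end{proof}

\begin{claim}\label{cl:loss}
Let $\ell$ be $H$-conditioned with $\ell(0,y)$ bounded. For a square integrable function $f$ of $(\xx,\oo)$ put $\exc(f)=\sqrt{\E\,\ell(f,y)-\risk^*}$. Then
\[
\exc(f')\le\exc(f)+\|f'-f\|/\sqrt2,\qquad \|f'-f\|\le\sqrt{2H}\,\big(\exc(f)+\exc(f')\big).
\]
\end{claim}
\begin{proof}
The functional $Q=\exc^2$ on $L_2(D)$ is $1$-smooth and $1/H$-strongly convex, with minimum $0$ at some $f^*$. A unit gradient step decreases it by at least $\frac12\|\nabla Q\|^2$, so $\|\nabla Q\|\le\sqrt2\,\exc$. Hence $Q(f')\le Q(f)+\sqrt2\,\exc(f)\|f'-f\|+\frac12\|f'-f\|^2$, which is the first inequality. Strong convexity gives $\|f-f^*\|\le\sqrt{2H}\,\exc(f)$, which implies the second.
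\end{proof}

\subsection{Proof of Lemma \ref{lem:stop}}
Assume first that all estimates are accurate. A test that triggers an update then has true value at least $\tau/2$ in the direction $s$.

Consider a moment update. Before the projection, the potential $\E\|C-M\|_F^2$ changes by
\[
-\tau s\,\E[\phi\,(C-M)_{ij}]+\tfrac{\tau^2}4\E[\phi^2]\le-\tau^2/4 .
\]
The projection cannot increase it, since $C(\oo)\in\mathcal M_\oo$. The potential starts at no more than $d$, and gradient updates do not affect it. So there are at most $4d/\tau^2$ moment updates.

A gradient test is the derivative of $F$ along the field $\phi P_\oo\ee_i$. The second derivative along this field is at most $X^2+2X^2/R^2\le3X^2$. The step therefore lowers $F$ by at least $\tau^2/(24X^2)$. Resetting a vector of norm above $R$ cannot raise $F$, because its penalty alone exceeds $X^2\ge\ell(0,y)$. Now $F\ge0$, $F(0)\le X^2$, and moment updates do not affect $F$. So there are at most $24X^4/\tau^2$ gradient updates.

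Since $\ell$ is nonnegative and $1$-smooth, $|\ell'(p,y)|\le\sqrt2X+|p|$. Thus every tested variable is bounded by $5RX^2$. Each round uses a fresh sample, so Hoeffding's inequality and a union bound over tests and rounds give the required accuracy in the stated time.

At termination every test has true value at most $\tau$ in absolute value. Let $\uu$ be short. As $C-M$ is supported on $\oo\times\oo$, the quantity $\E[\uu^\top(C-M)\uu]$ is a combination of moment tests whose absolute coefficients sum to at most $W^2$. This gives \eqref{eq:cal}. The derivative of $F$ along $\uu$ is a combination of gradient tests whose absolute coefficients sum to at most $W$. By convexity of $F$ this gives \eqref{eq:opt}. \qed

\subsection{Proof of Lemma \ref{lem:short}}
Write $p=\sum_jp_jt^j$ and $\mathbf b=\Sigma\ww-\Sigma\va$. By \eqref{eq:res} and $K=P_\oo KP_\oo$, the two fields are
\[
\sum_jp_j\big(\rho^{-1}K(\Sigma+\rho I)\big)^j\rho^{-1}K\,\mathbf b
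\qquad\text{and}\qquad
\sum_jp_j\,(\kappa P_\oo\Sigma)^j\,\kappa P_\oo\mathbf b .
\]
They are supported on $\oo$ and have the required degrees. Entries of $\Sigma$ and $\Sigma\ww$ that involve an attribute which is never observed do not affect these expressions, so replace them by zero. Every other attribute has $\Sigma_{ii}\le1$. By Cauchy--Schwarz the remaining entries satisfy $|\Sigma_{ij}|\le1$ and $|(\Sigma\ww)_i|\le X$.

Hence $\mathbf b$ has weight at most $dX+d^2R\le2d^2R$. Multiplying by $\rho^{-1}K$ or $\kappa P_\oo$ increases the weight by a factor of at most $d/\rho$. Multiplying by $\Sigma$ or $\Sigma+\rho I$ increases it by a factor of at most $2d$. The total is at most $15^\gamma(2d^2/\rho)^\gamma(d/\rho)\,2d^2R\le W$. \qed

\subsection{Proof of Lemma \ref{lem:inverse}}
Let $B=\hat A^{-1/2}A\hat A^{-1/2}$ and $\mathbf s=\hat A^{-1/2}\rr$. Since $A\succeq\rho I$ and $\hat A\preceq2I$, the eigenvalues of $B$ are at least $\rho/2$. Average their spectral measures over the patterns: let $\nu$ be the positive measure on $[\rho/2,\infty)$ with
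\[
\int\psi\,d\nu=\E[\mathbf s^\top\psi(B)\,\mathbf s]\qquad\text{for all functions }\psi .
\]
Its mass is $\E[\rr^\top\hat A^{-1}\rr]\le\|\rr\|^2/\rho\le\|\hh\|_\Sigma^2/\rho$, because $\Sigma_\oo^2\preceq\Sigma_\oo$.

For a polynomial $q$ let $\uu_q=q(\hat A^{-1}A)\hat A^{-1}\rr=\hat A^{-1/2}q(B)\mathbf s$. Then
\[
\E[\uu_q^\top\hat A\uu_q]=\int q^2\,d\nu,\qquad \E[\uu_q^\top A\uu_q]=\int t\,q^2\,d\nu .
\]
Stability gives $C+\rho P_\oo\preceq A\preceq\Gamma(C+\rho P_\oo)$. If $\uu_q$ is short, then by \eqref{eq:cal} the expected quadratic forms of $C+\rho P_\oo$ and $\hat A$ at $\uu_q$ differ by at most $W^2\tau$. Therefore
\begin{equation}\label{eq:ritz}
\int(t-1)\,q^2\,d\nu\ge-W^2\tau,\qquad\int(\Gamma-t)\,q^2\,d\nu\ge-\Gamma W^2\tau .
\end{equation}
The measure $\nu$ need not be supported on $[1,\Gamma]$, but \eqref{eq:ritz} is all that we need. Take $\zeta,p,p_\pm$ from Claim \ref{cl:cheb} with $m=\Gamma$. The fields $\uu_p$ and $\uu_{p_\pm}$ are short by Lemma \ref{lem:short}. Integrating the identity of the claim and applying \eqref{eq:ritz} to $p_\pm$ gives
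\[
\int(1-tp)^2\,d\nu\le\zeta^2\|\hh\|_\Sigma^2/\rho+2\Gamma W^2\tau .
\]
Finally $A^{-1}\rr-\uu_p=\hat A^{-1/2}B^{-1}(I-Bp(B))\,\mathbf s$, so
\[
\|A^{-1}\rr-\uu_p\|_A^2=\int\frac{(1-tp)^2}{t}\,d\nu
\le\frac{2\zeta^2}{\rho^2}\|\hh\|_\Sigma^2+\frac{4\Gamma W^2\tau}{\rho}
\le\rho^2\|\hh\|_\Sigma^2+\epsilon_0^2 .
\]
Take $\uu=\uu_p$. \qed

\subsection{Proof of Corollary \ref{cor:contract}}
Suppose that $\kappa\le\Gamma$. Take $p$ from Claim \ref{cl:cheb} with $m=\kappa$, and let $\uu=\kappa\,p(\kappa\Sigma_\oo)\rr$, which is short. Then $\hh-\uu=(I-\kappa\Sigma_\oo\,p(\kappa\Sigma_\oo))\hh$. The nonzero eigenvalues of $\kappa\Sigma_\oo$ lie in $[1,\kappa]$, and its kernel does not contribute to $\|\cdot\|_\Sigma$. So $\|\hh-\uu\|_\Sigma\le\zeta\|\hh\|_\Sigma$. As $\uu(\oo)$ lies in the image of $\Sigma_\oo$, we also have $\|\uu\|\le\sqrt\kappa\,\|\uu\|_\Sigma\le2\|\hh\|_\Sigma/\sqrt\rho$.

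Suppose that $\Gamma<\kappa$, and take $\uu$ from Lemma \ref{lem:inverse}. We have
\begin{equation}\label{eq:ridge}
\hh-A^{-1}\rr=\rho A^{-1}\hh .
\end{equation}
On an eigenspace of $\Sigma_\oo$ with eigenvalue $t\ge1/\kappa$, the operator $\rho A^{-1}$ acts as $\rho/(t+\rho)\le\rho\kappa$. Hence $\|\hh-\uu\|_\Sigma\le(\rho\kappa+\rho)\|\hh\|_\Sigma+\epsilon_0$. Also $\|A^{-1}\rr\|_A\le\|\hh\|_\Sigma$, since $t^2/(t+\rho)\le t$. So $\sqrt\rho\,\|\uu\|\le\|\uu\|_A\le2\|\hh\|_\Sigma+1$. \qed

\subsection{Proof of Theorem \ref{thm:main}}
Run Algorithm \ref{alg} with $\epsilon_0=\epsilon/(20X)$ and $R=6X^2U/\epsilon_0^2$, where $U=X/\rho^2$. Lemma \ref{lem:stop} gives the running time. Assume its conclusion, fix an admissible $\ww$, and put $\alpha=\exc(f_\va)$ and $\beta=\exc(f_{\va^*})$. Thus $\alpha^2=\risk(f_\va)-\risk^*$ and $\beta^2=\risk(\ww)-\risk^*$.

We have $\alpha^2\le F(\va)\le X^2$. By Claim \ref{cl:loss} and \eqref{eq:equiv}, $\beta\le\exc(0)+\|\va^*\|_\Sigma\le2X$ and
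\begin{equation}\label{eq:h}
\|\hh\|_\Sigma\le\sqrt{2\Gamma H}\,(\alpha+\beta).
\end{equation}
Let $\uu$ be given by Corollary \ref{cor:contract}. Then $\|\uu\|\le10X\sqrt{\Gamma H/\rho}\le U$. Since $\|\va\|\le R$, inequality \eqref{eq:opt} yields
\[
\risk(f_\va)\le\risk(f_{\va+\uu})+X^2\Big(\frac{2U}R+\frac{U^2}{R^2}\Big)+W\tau\le\risk(f_{\va+\uu})+\epsilon_0^2 .
\]
Apply Claim \ref{cl:loss} and \eqref{eq:equiv}, then the corollary and \eqref{eq:h}:
\[
\alpha\le\exc(f_{\va+\uu})+\epsilon_0
\le\beta+\frac{\|\hh-\uu\|_\Sigma}{\sqrt2}+\epsilon_0
\le\beta+2\rho\kappa\sqrt{\Gamma H}\,(\alpha+\beta)+2\epsilon_0 .
\]
The coefficient of $\alpha+\beta$ is $\theta=\mu/8$. Hence $\alpha\le\frac{1+\theta}{1-\theta}\beta+\frac{16}7\epsilon_0$. Now $(\frac{1+\theta}{1-\theta})^2\le1+\mu$ and $\frac{1+\theta}{1-\theta}\beta\le\frac{18}7X$. Squaring gives $\alpha^2\le(1+\mu)\beta^2+20X\epsilon_0$, which is the theorem. \qed

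\subsection{Proof of Theorem \ref{thm:lip}}
Increase $X$ to $1/\lambda$ if it is smaller. Every $\ww$ in the unit ball has $\|\va^*\|_\Sigma\le\|\va^*\|\le1/\lambda$, so it is admissible. Run Algorithm \ref{alg} without gradient tests, with confidence parameter $\delta/2$ and
\[
\rho=\Big(\frac{\lambda\epsilon}{6L}\Big)^2,\qquad\gamma=\lceil\sqrt\Gamma\ln(2/\rho)\rceil,\qquad\epsilon_0=\frac\epsilon{4L},\qquad R=X .
\]
Here $\hh=\va^*$. From \eqref{eq:ridge} and $\rho^2t/(t+\rho)^2\le\rho/4$ we get $\|\hh-A^{-1}\rr\|_\Sigma\le\sqrt\rho/(2\lambda)$. By Lemma \ref{lem:inverse}, some short field $\uu$ has
\[
\|f_{\va^*}-f_\uu\|\le\|\hh-\uu\|_\Sigma\le\frac{\sqrt\rho}{2\lambda}+\frac\rho\lambda+\epsilon_0\le\frac\epsilon{2L}.
\]
So $\risk(f_\uu)\le\risk(\ww)+\epsilon/2$.

The predictor $f_\uu$ is linear in the known features $(\phi(\oo)\bx_i)_{\phi\in\Phi,\,i\in[d]}$, with a coefficient vector of norm at most $W$. The feature vector has norm at most $X\sqrt{|\Phi|}$. Run averaged projected stochastic gradient descent on the ball of radius $W$ with $n$ fresh examples. With probability $1-\delta/2$ its excess risk over that ball is $O(LWX\sqrt{|\Phi|\log(2/\delta)/n})$ \cite{oco}. This is at most $\epsilon/2$ for $n$ within the stated bound. \qed

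\subsection{Proof of Lemma \ref{lem:sq}}
Fix the gadget, and scale the $c_e$ so that $\|S\|=1$. Constants in this proof may depend on the gadget. We define a distribution $D_J$ for each secret $J=(j_1,\dots,j_N)\in[n]^N$.

\emph{The subspace.} A \emph{symbol} at vertex $i$ is an assignment $b$ of signs to the edges of $G$ at $i$. There is an attribute $(i,j,b)$ for each vertex $i\ge1$, copy $j\in[n]$ and symbol $b$ at $i$. There is one more attribute, $0$, which is never observed. After padding with zero attributes, any large $d$ allows $n=\Theta(d)$. Define a linear map $\Lambda$ from latent variables $(z_e)$ and $(z'_{ij})$ to $\reals^d$ by
\[
\xx_0=(Zz)_0,\qquad \xx_{i,j_i,b}=\sum_{e\ni i}Z_{ie}\,b(e)\,z_e,\qquad \xx_{i,j,b}=\sqrt{S_{ii}}\;z'_{ij}\quad(j\ne j_i).
\]
Let $\Sigma=\Lambda\Lambda^\top$, $\ww=\ee_0$ and $y=\xx_0$. We call the copies with $j\ne j_i$ decoys.

\emph{The pattern.} Each copy $(i,j)$ receives one symbol $b_{ij}$, and the attributes $(i,j,b_{ij})$ are observed. Decoys receive independent uniform symbols. For the secret copies, draw independent uniform signs $\omega_i$ and $s_e$ for the vertices and edges of $G$, except that $\omega_0=1$ and $s_e=1$ for $e\ni0$. Set $b_{i,j_i}(e)=\omega_is_e$. As $G$ is connected, the pattern determines $\omega$ and $s$.

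Let $\Omega=\mathrm{diag}(\omega)$. The label and the observed secret attributes form the vector $\Omega Z\,\mathrm{diag}(s)\,z$, which ranges over $\Omega v^\perp$. Since $v_0\ne0$, the label is a linear function of the observed attributes on the image of $\Lambda$. So $\ww$ is admissible for large $d$. The observed block of $\Sigma$ consists of $\Omega S\Omega$, with index $0$ dropped from $\Omega$, and a diagonal entry $S_{ii}$ for each decoy at $i$. Its eigenvalues lie in $[1/\kappa,1]$.

\emph{The values.} Independently of the pattern, draw a uniform edge $e'$ of $G'$ and uniform signs $\xi$ and $\xi_{ij}$. Choose the latent variables so that the label and the observed secret attributes equal $\eta\,\xi\,\Omega Z'\ee_{e'}$, and decoy $(i,j)$ has value $\eta\,\xi_{ij}Z'_{ie'}$. This is possible because $Z'\ee_{e'}\in v^\perp$. Then $C(\oo)$ has the same form as $\Sigma_\oo$, with $S$ replaced by $\eta^2S'/|G'|$, where $|G'|$ is the number of edges. By property 2 there is a constant $\eta>0$ for which $D_J$ is $\Gamma$-stable. Also $\|\bx\|=O(\sqrt n)\le d$, the label is bounded by a constant $Y$, and $\E y^2$ is a positive constant.

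\emph{Fourier expansion.} The values are nonzero exactly at the two ends of $e'$. Given $e'$, a visible example is therefore described by a string of signs. These are the entries of all symbols, and the signs of the nonzero values (including the label) relative to $Z'_{ie'}$. Let $D_0$ draw $e'$ uniformly and then make this string uniform. Under $D_J$, the string is a homomorphic image of independent uniform signs. Its density with respect to $D_0$ is thus the sum of the characters that are identically $1$ on its support.

Consider such a character. It involves no decoy. The value sign at an end $i$ of $e'$ is $\xi\omega_i$, so invariance under $\xi$ means that it uses both of these signs or neither. For an edge $e\not\ni0$, invariance under $s_e$ means that it uses the symbol entries for $e$ at both ends or at neither. Let $T$ be the set of edges of $G$ for which it uses a symbol entry. Invariance under $\omega_i$ means that a vertex $i\ge1$ has odd degree in $T$ exactly when its value sign is used. The same follows for vertex $0$, because the degrees have an even sum.

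So $T$ determines the character, and the vertices of odd degree in $T$ are either none or the two ends of $e'$. For a nontrivial character, $T$ contains a cycle or a path between those ends. By property 3, the character involves symbols of at least $g-1$ secret copies.

Let $\psi$ be a query, and let $\psi_{e'}$ be its restriction to a given $e'$. The difference $\E_{D_J}\psi-\E_{D_0}\psi$ is the average over $e'$ of a sum of at most $2^{|G|}$ Fourier coefficients of $\psi_{e'}$, one for each nonempty $T$ as above. For fixed $e'$ and $T$ and uniform $J$, each particular character occurs with probability at most $n^{-(g-1)}$. Parseval's identity and the triangle inequality give
\begin{equation}\label{eq:var}
\E_J\big(\E_{D_J}\psi-\E_{D_0}\psi\big)^2\le4^{|G|}\,n^{-(g-1)} .
\end{equation}

\emph{Conclusion.} Let $\epsilon=\E y^2/4$. Clipping $f$ to $[-Y,Y]$ does not increase its risk, and then $\risk(f)\le\epsilon$ implies $\E_{D_J}[yf]\ge\epsilon$. In contrast, $\E_{D_0}[yf]=0$.

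Consider an algorithm with at most $d^{g/8}$ queries of tolerance at least $d^{-g/8}$. Fix its coins and answer according to $D_0$. Append $yf/Y^2$ as a last query, where $f$ is the clipped output. By \eqref{eq:var} and Markov's inequality, all these answers are within $d^{-g/8}$ of their values under $D_J$, except for a fraction $O(d^{3g/8}n^{-(g-1)})=o(1)$ of the secrets. For the remaining secrets the answers are valid and $\risk(f)>\epsilon$. Averaging over the coins, the algorithm succeeds with probability $o(1)$ on some $D_J$. \qed

\subsection{Proof of Lemma \ref{lem:gadget} and Theorem \ref{thm:lower}}
We will choose $G$ with no cycle shorter than $g$, and so that each vertex has at most $N/4$ others at distance below $g$. Let $G'$ join all pairs at distance at least $g$. Its complement has degrees at most $N/4$, and so has Laplacian eigenvalues at most $N/2$. Hence the Laplacian of $G'$, restricted to $\mathbf1^\perp$, has eigenvalues in $[(N+1)/2,N+1]$. In particular $G'$ is connected.

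The quadratic forms of $ZZ^\top$ and $Z'Z'^\top$ at $\mathbf t$ are the Laplacian forms of $G$, with weights $c_e^2$, and of $G'$, both evaluated at $(t_i/v_i)_i$. So property 2 holds as soon as
\begin{equation}\label{eq:gap}
2\lambda_{\max}(G)/\lambda_2(G)\le\Gamma ,
\end{equation}
where $\lambda_2$ and $\lambda_{\max}$ are the least nonzero and the largest eigenvalue of the weighted Laplacian. Let $m=\min\{\kappa,\Gamma\}$.

\emph{A weighted path.} Put $q=\lfloor\sqrt{m/512}\rfloor$, $k=1+\lfloor\log_{64}(\Gamma/m)\rfloor$, $N=kq$ and $\theta=1-1/q$. Let $G$ be the path $0,1,\dots,N$, with $v_i=\theta^i$ and $c_{\{i-1,i\}}=\theta^i$. Take $g=\lfloor N/8\rfloor$.

The columns of $Z$ are $\theta\ee_{i-1}-\ee_i$. With row $0$ deleted, its singular values lie in $[1-\theta,1+\theta]$. So $S$ has condition number at most $4q^2\le\kappa$. The edge weights lie in $[16^{-k},1]$, since $\theta^q\ge1/4$ for $q\ge2$. The unweighted path has $\lambda_2\ge N^{-2}$ and $\lambda_{\max}\le4$. The left side of \eqref{eq:gap} is therefore at most $8N^216^k\le8q^264^k\le\Gamma$. We obtain $g=\Omega(\sqrt m\,(1+\ln(\Gamma/m)))$. This proves the lemma when $\kappa/\Gamma$ is at most any fixed constant.

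\emph{A subdivided expander.} Now let $\kappa/\Gamma$ be large. By \cite{LPS}, within a constant factor of any large integer there is a $k$ with a $6$-regular graph on $k$ vertices that has girth $\Omega(\log k)$ and $\lambda_2\ge6-2\sqrt5>1$. Obtain $G$ by replacing each edge with a path of $q$ edges, and set all $v_i=c_e=1$. Then $N=\Theta(kq)$ and $\lambda_{\max}(G)\le12$.

To bound $\lambda_2(G)$, let $\mathbf t$ have Laplacian form $Q$, and let $\bar t$ be its mean on the original vertices. The squared difference of $\mathbf t$ between two points of one path is at most $q$ times that path's share of $Q$. By the spectral gap, the original vertices contribute at most $qQ$ to $\sum_i(t_i-\bar t)^2$. Comparing each new vertex with an end of its path, the new vertices contribute at most $12q\cdot qQ+2q^2Q$. Thus $\lambda_2(G)\ge1/(15q^2)$, and \eqref{eq:gap} holds with $q=\lfloor\sqrt{\Gamma/360}\rfloor$.

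If $t_0=0$, then $t_i^2\le NQ$ for every $i$. So $S$ has condition number at most $12N^2=O(k^2\Gamma)$, which is at most $\kappa$ for a suitable $k=\Theta(\sqrt{\kappa/\Gamma})$. Finally, $G$ has girth $\Omega(q\log k)$, and a ball of radius $g$ has $O(q\,6^{g/q})$ vertices. Both requirements on $g$ hold for $g=\lfloor c'q\ln k\rfloor$ with a small absolute constant $c'$. This gives $g=\Omega(\sqrt\Gamma\ln(\kappa/\Gamma))$ and proves Lemma \ref{lem:gadget}.

For $m_0$ large enough we have $g\ge2$, and Theorem \ref{thm:lower} follows from Lemma \ref{lem:sq}. \qed

\end{document}
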